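# Random small degenerate instances are bad for Random-Edge and related simplex methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that exponential stalling is typical in two families of degenerate linear optimization instances when pivots are chosen at random. Each instance is built from an $m\times n$ matrix and a cost vector with entries in $\{-q,\dots,q\}$, where $m/n$ stays between two positive constants. For all but an exponentially small fraction of these data, the Random-Edge rule with random tie-breaking, started from the slack basis, makes $2^{\Omega(m+n)}$ pivots at the origin with probability tending to 1. In the first family, the feasible region is a full dimensional simplex and $q$ is a large enough constant. In the second, the right-hand side is zero, and $\{-1,0,1\}$-valued or Gaussian data suffice. The bound extends to every rule whose selection probabilities are at most a constant times the uniform ones. In the second family, with $m/n$ large enough and random tie-breaking, it also extends to any entering rule that is mixed with a fixed positive proportion of uniform choices.

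**Keywords:** Linear optimization, simplex methods, degeneracy, stalling, average-case analysis, random matrices

## 1 Introduction

Instances on which simplex methods need exponentially many iterations, beginning with the Klee–Minty cube [12], are usually regarded as rare. Mizuno, Sukegawa, and Deza [17] showed that, under degeneracy, such instances can look harmless. In their examples the data are $\{0,1,2\}$-valued and the feasible region is a simplex or a point. Yet Dantzig's rule with minimum index tie-breaking *stalls*, that is, stays at one vertex, for exponentially many iterations. Their matrix comes from a Klee–Minty cube. This leaves open whether exponential stalling needs a specially designed matrix, or whether degeneracy alone can produce it.

In this note, we show that degeneracy alone produces it for a large class of randomized pivoting rules. We consider two instances modelled on those of [17], with a random $m\times n$ matrix and a random cost vector, and with $m$ and $n$ of the same order. The first instance is a simplex, and its entries range over a large enough fixed set of integers. The second has zero right-hand side, and may have entries in $\{-1,0,1\}$. Suppose that the entering and the leaving variables are drawn uniformly among their candidates. Then, for almost all data, the simplex method stalls at its starting vertex for $2^{\Omega(m+n)}$ iterations with probability tending to 1.

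The same holds if each variable is the best of a random sample of fixed size, under any criterion. For the second instance with $m/n$ large enough and random tie-breaking, it also holds if the entering variable is chosen by Dantzig's rule with probability $0.99$ and uniformly otherwise. To our knowledge, these are the first superpolynomial lower bounds for a simplex method that hold with high probability over independent, identically distributed data.

Randomness in the rule is essential to the proof. We prove nothing for Dantzig's or Bland's deterministic rules, nor for lexicographic tie-breaking. The constants in the exponents are very small.

Exponential stalling on constructed instances goes back to Avis and Chvátal [4] and Cunningham [8]. Zadeh [23] gave bad instances with small integer entries, and Amenta and Ziegler [3] unified many of the classical constructions as deformed products. Megiddo [16] proved that leaving a degenerate vertex is as hard as linear optimization in general. For Random-Edge, Friedmann, Hansen, and Zwick [10] obtained a subexponential worst-case lower bound. Theirs counts nondegenerate pivots, so it is not comparable with ours.

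The known polynomial average-case bounds [1, 2, 7, 21] and smoothed bounds [20] concern parametric rules, in models where degeneracy has probability zero. Short sequences of degenerate pivots always exist; see Kukharenko and Sanità [13], Black, Kafer, and Sanità [5], and Sanità [19]. In particular, $n$ degenerate pivots suffice to leave the starting vertex of our first instance when it is not optimal [13, Theorem 1]. They also suffice to solve the second when its feasible region is a point [19, Lemma 5].

The random matrix part of our proof follows known methods. It uses a variant of Kashin's theorem [11], the net and small-ball argument of [14], and a weak form of the no-gaps delocalization of Rudelson and Vershynin [18]. The new ingredient is Proposition 3.1, which controls exponentially many pivots on one fixed matrix.

## 2 Two random degenerate linear optimization instances

Let $A\in\mathbb R^{m\times n}$ and $c\in\mathbb R^n$ have entries in $\{-q,\dots,q\}$. Write $\mathbf 1$ for the all-ones vector and $x=(x_1,\dots,x_n)$. The first instance is

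$$
\begin{array}{ll}
\text{maximize} & c^Tx\\
\text{subject to} & Ax\le q\,x_0\mathbf 1\\
& \mathbf 1^Tx\le x_0\\
& x_0\le 1\\
& x_0\ge0,\ x\ge \mathbf 0.
\end{array}\tag{$LO_1$}
$$

The first $m$ inequalities follow from the others. Hence the feasible region is the simplex in $\mathbb R^{n+1}$ with vertices $\mathbf 0,\ e_0,\ e_0+e_1,\dots,e_0+e_n$. If $c$ has a positive entry, the origin is not optimal but is adjacent to an optimal vertex. With nonnegative slack variables $y=(y_1,\dots,y_m)$, $y_0$, and $y_{m+1}$, the equations of the standard form are

$$
Ax-q\,x_0\mathbf 1+y=\mathbf 0,\qquad \mathbf 1^Tx-x_0+y_0=0,\qquad x_0+y_{m+1}=1. \tag{$LO_1^*$}
$$

The second instance is

$$
\begin{array}{ll}
\text{maximize} & c^Tx\\
\text{subject to} & Ax\le \mathbf 0\\
& x\ge \mathbf 0.
\end{array}\tag{$LO_2$}
$$

Its only vertex is the origin, and the equations of its standard form are

$$
Ax+y=\mathbf 0. \tag{$LO_2^*$}
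$$

In both cases the simplex method starts from the basis of slack variables. An iteration consists of two choices. The *candidates* to enter are the nonbasic variables with positive reduced cost. The *candidates* to leave are the basic variables attaining the minimum in the ratio test.

A pivoting rule may use the whole instance, all earlier choices, and unlimited computation. Given the instance and all earlier choices, a choice among $k$ candidates is

- *$s$-spread* if each candidate is selected with probability at most $s/k$;
- *$\rho$-noisy* if each candidate is selected with probability at least $\rho/k$.

A rule is $s$-spread if all its entering and leaving choices are.

The only 1-spread rule makes both choices uniformly. This is Random-Edge combined with the random tie-breaking proposed by Dantzig [9]. It terminates with probability 1, since from any basis it follows Bland's finite rule [6] with positive probability.

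One obtains an $s$-spread choice by sampling $s$ candidates uniformly and keeping any one of them, such as the one with the largest reduced cost, the steepest edge, or the largest pivot element. Selecting uniformly among the best $\lceil k/s\rceil$ candidates is also $s$-spread. Any choice becomes $\rho$-noisy if it is replaced by a uniform one with probability $\rho$.

Throughout, $N=m+n+3$. Each instance has at most $2^N$ bases.

**Theorem 2.1.** *Fix $K\ge1$, $s\ge 1$, $\rho\in(0,1]$, and an integer $q\ge1$. There is $\gamma>0$ such that, for all large enough $m$ and $n$ with $N\le K\min\{m,n\}$, all but a fraction $e^{-\gamma N}$ of the pairs $(A,c)$ with entries in $\{-q,\dots,q\}$ have the following properties. The simplex method starts from the slack basis, and probabilities refer to the choices of the rule.*

*(i) Suppose that $q\ge q_0$, where $q_0$ depends only on $K$ and $s$. Then on $(LO_1^*)$ every $s$-spread rule makes at least $e^{\gamma N}$ degenerate pivots at the origin, with probability $1-O((\log N)/N)$.*

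*(ii) On $(LO_2^*)$ every $s$-spread rule makes at least $e^{\gamma N}$ degenerate pivots, with probability at least $1-e^{-\gamma N}$.*

*(iii) Suppose that $m\ge K_0n$, where $K_0$ is an absolute constant. Then the feasible region of $(LO_2)$ is a single point. Moreover, the conclusion of (ii) holds for every rule with $\rho$-noisy entering choices and $s$-spread leaving choices.*

*Items (ii) and (iii) also hold, with probability at least $1-e^{-\gamma N}$ over $(A,c)$, if the entries are independent copies of a fixed subgaussian variable with mean zero and positive variance. In that case $\gamma$ and $K_0$ depend on its distribution.*

## 3 Proof of Theorem 2.1

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. A vector $z\in\mathbb R^N$ is *$\theta$-tilted* if

$$\mathbf 1^Tz>\theta\sqrt N\,\|z\|.$$

A coordinate of a nonzero vector $z$ is *$\eta$-large* if $|z_i|\ge\eta\|z\|/\sqrt N$.

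We first outline the argument. The candidates to leave are the negative coordinates of the pivot direction. The candidates to enter are the negative coordinates of the vector of negated reduced costs. After scaling, each of these vectors lies in a fixed random subspace, and it has $\Omega(N)$ negative coordinates unless it is tilted.

While there are $\Omega(N)$ candidates, the supports of the two vectors change by exchanges that are not too far from uniform. Proposition 3.1 shows that, after many such exchanges, the current support is exponentially unlikely to carry a tilted vector, wherever the exchanges began. Thus the property of having many candidates sustains itself. Proposition 3.2 supplies the required properties of the subspaces.

### 3.1 Random exchanges remove tilted vectors

An *exchange process* is a random sequence $S_0,S_1,\dots$ of $k$-element subsets of $\{1,\dots,N\}$. Step $t$ first chooses an index $d_t\in S_t$ to delete, then an index $f_t$ to insert, and sets

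$$S_{t+1}=(S_t\setminus\{d_t\})\cup\{f_t\}.$$

The process may stop before either choice. Whether it stops is determined by $S_0$ and the earlier choices.

**Proposition 3.1.** *Let $\Lambda\ge1$ be an integer and let $\delta,\rho,\theta,\eta\in(0,1)$. There are $\beta>0$ and $T_0$, depending only on these five numbers, with the following property. Suppose that a subspace $L\subseteq\mathbb R^N$ and an exchange process satisfy:*

*(a) every $\theta$-tilted vector of $L$ has at least $k-\delta N$ coordinates that are $\eta$-large;*

*(b) the vectors of $L$ supported on $S_t$ always form a space of dimension at most 3;*

*(c) given the past, $f_t$ takes each value with probability at most $\Lambda/N$;*

*(d) given the past, $d_t$ avoids any given set of at most $3\delta N$ indices with probability at least $\rho$.*

*If $\min\{t,N\}\ge T_0$, then the probability that $S_t$ is defined and contains the support of a $\theta$-tilted vector of $L$ is at most $e^{-\beta\min\{t,N\}}$.*

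*Proof.* Choose a positive integer $b$ with

$$
\exp\Big(-\frac{b\rho\eta^2\delta}{14\Lambda}\Big)\le\theta^2. \tag{1}
$$

Let $T=2^bh_0$ be the largest multiple of $2^b$ not exceeding $\min\{t,\delta N/(2\Lambda)\}$. We condition on $S_0$ and the first $t-T$ steps, and renumber. It is then enough to study $S_T$ for a fixed $S_0$. For $h\in\{h_0,2h_0,4h_0,\dots,T/2\}$, *block $h$* consists of the $h$ steps $t$ with $T-2h\le t<T-h$. These $b$ blocks are disjoint.

*Drawing the insertions in advance.* Draw a list of independent pairs $(\xi_1,U_1),(\xi_2,U_2),\dots$, each uniform on $\{1,\dots,N\}\times[0,1]$. When $f_t$ has to be chosen with conditional distribution $g$, read unread pairs in order until one satisfies

$$U_l\le Ng(\xi_l)/\Lambda,$$

and set $f_t=\xi_l$. By (c), this produces the distribution $g$, and each pair read is accepted with probability exactly $1/\Lambda$. The deletions are generated from a separate, independent source of randomness. If the process has stopped, we keep reading the list with $g$ uniform.

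Let $\pi_t$ be the number of pairs read before step $t$. Its increments are independent geometric variables with mean $\Lambda$. By the Chernoff bound,

$$
\Pr(\pi_T-\pi_{T-2h}>4\Lambda h)=\Pr\big(\mathrm{Bin}(4\Lambda h,1/\Lambda)<2h\big)\le e^{-h/2}.
$$

So, except with probability at most $be^{-h_0/2}$,

$$
\pi_T-\pi_{T-2h}\le4\Lambda h\quad\text{for every block }h. \tag{2}
$$

Taking $h=T/2$ in (2) gives $\pi_T\le2\Lambda T\le\delta N$.

*A chain of subspaces.* Fix a positive integer $\ell\le2\Lambda T$, to be thought of as a guess for $\pi_T$. Whenever $S_t$ is defined, put

$$
F_t=\{\xi_l:\pi_t<l\le\ell\},\qquad V_t=\{z\in L:\operatorname{supp}z\subseteq S_t\cup F_t\}.
$$

Let $P_t$ be the orthogonal projection onto $V_t$, let $w=\mathbf 1/\sqrt N$, and let $r_t=P_tw$. Since $w^Tr_t=\|r_t\|^2$, the vector $r_t$ is $\theta$-tilted exactly when $\|r_t\|>\theta$.

If $r_t$ is not $\theta$-tilted, let $X_t=\emptyset$. Otherwise, let $X_t$ consist of the indices $i\in S_t$ for which at least one of the following holds:

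- $i\in F_t$;
- coordinate $i$ of $r_t$ is not $\eta$-large;
- $(P_t)_{ii}>\dim V_t/(\delta N)$.

In the tilted case, (a) gives at least $k-\delta N$ large coordinates of $r_t$, all in $S_t\cup F_t$. As $|F_t|\le\delta N$, at least $k-2\delta N$ of them lie in $S_t\setminus F_t$. So the first two conditions account for at most $2\delta N$ indices of $S_t$. The diagonal entries of $P_t$ are nonnegative and sum to $\dim V_t$, so the third accounts for at most $\delta N$. Hence $|X_t|\le3\delta N$.

Call step $t$ *lost* if $d_t$ is defined and lies in $X_t$. Condition on the entire list and on the choices preceding $d_t$. This determines $X_t$. It leaves $d_t$ with its prescribed conditional distribution, since deletions use their own randomness. By (d), step $t$ is lost with conditional probability at most $1-\rho$.

The number of steps of block $h$ that are not lost therefore stochastically dominates $\mathrm{Bin}(h,\rho)$. We apply the Chernoff bound, and a union bound over $\ell$ and $h$. Except with probability at most $2\Lambda Tb\,e^{-\rho h_0/8}$,

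$$
\text{for every }\ell\le2\Lambda T,\text{ every block }h\text{ has at least }\rho h/2\text{ steps that are not lost.} \tag{3}
$$

*The projection shrinks.* Suppose that (2) and (3) hold and that $S_T$ is defined. Take $\ell=\pi_T$. Then $f_t\in F_t$ for every $t<T$, and so

$$V_0\supseteq V_1\supseteq\dots\supseteq V_T.$$

Assume for a contradiction that $\|r_T\|>\theta$. Then $\|r_t\|>\theta$ for all $t\le T$.

Consider a step $t$ of block $h$ that is not lost, and write $d=d_t$. Since $d\notin F_t$, we have $d\notin S_{t+1}\cup F_{t+1}$. Thus $V_{t+1}$ is orthogonal to the unit vector $e_d$, and hence to $P_te_d\in V_t$. The vector $P_te_d$ has squared norm $(P_t)_{dd}$, and its inner product with $w$ is $(r_t)_d\ne0$. It follows that

$$
\|r_{t+1}\|^2\le\|r_t\|^2-\frac{(r_t)_d^2}{(P_t)_{dd}}\le\Big(1-\frac{\eta^2\delta}{\dim V_t}\Big)\|r_t\|^2 .
$$

By (b) and (2), $\dim V_t\le3+|F_t|\le7\Lambda h$. By (3), block $h$ therefore multiplies $\|r_t\|^2$ by at most

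$$
\exp\Big(-\frac{\rho h}{2}\cdot\frac{\eta^2\delta}{7\Lambda h}\Big)=\exp\Big(-\frac{\rho\eta^2\delta}{14\Lambda}\Big),
$$

a factor that does not depend on $h$. Since $\|r_0\|\le1$ and there are $b$ blocks, (1) gives $\|r_T\|\le\theta$, a contradiction.

So $\|r_T\|\le\theta$. Every $z\in L$ supported on $S_T$ lies in $V_T$ and satisfies $w^Tz=r_T^Tz\le\theta\|z\|$. Hence it is not $\theta$-tilted.

The probability in the statement is thus at most

$$be^{-h_0/2}+2\Lambda Tb\,e^{-\rho h_0/8}.$$

In terms of the original $t$, we have $T\le\min\{t,N\}$ and $h_0\ge\delta\min\{t,N\}/(2^{b+1}\Lambda)-1$. This gives the claimed bound for suitable $\beta$ and $T_0$. $\square$

### 3.2 The random subspaces

In this subsection only, $m$, $n$, and $N$ are any positive integers with $m+n\le N\le K\min\{m,n\}$. Let $M$ be an $m\times n$ matrix with independent, identically distributed entries of mean 0 and variance 1, satisfying $\mathbb E\exp(M_{ij}^2/R^2)\le2$. For $x\in\mathbb R^n$ and $\mu\in\mathbb R$, let

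$$
z(x,\mu)=\Big(x,\ \frac{Mx+\mu\mathbf 1}{\sqrt N},\ \mathbf 0\Big)\in\mathbb R^N,
$$

and define the subspaces

$$
L_1(M)=\{z(x,\mu):x\in\mathbb R^n,\ \mu\in\mathbb R\},\qquad L_2(M)=\{z(x,0):x\in\mathbb R^n\}.
$$

We say that $M$ is *$q$-uniform* if the entries of $\sigma M$ are uniform on $\{-q,\dots,q\}$, where $\sigma^2=q(q+1)/3$. In that case $|M_{ij}|\le\sqrt3$, so $R=3$ works for every $q$.

**Proposition 3.2.** *There is $\kappa\in(0,1)$, depending only on $K$ and $R$, with the following property. For all $\theta,\delta\in(0,1)$ there are $\varepsilon,\eta\in(0,1)$ and $q_0$, depending only on $K,R,\theta,\delta$, such that with probability $1-e^{-\Omega(N)}$:*

*(i) every $z\in L_1(M)$ satisfies $\|z\|_1\ge\kappa\sqrt N\|z\|$;*

*(ii) if $x$ has at most $\varepsilon N$ nonzero entries, then $z(x,0)$ is not $\theta$-tilted;*

*(iii) every $\theta$-tilted vector of $L_2(M)$ has at least $m-\delta N$ coordinates that are $\eta$-large;*

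*(iv) if $M$ is $q$-uniform with $q\ge q_0$, then every nonzero vector of $L_1(M)$ has at least $m-\delta N$ coordinates that are $\eta$-large.*

*Proof.* The letters $C$ and $\lambda$ denote positive constants that depend only on $K$ and $R$ and may change from line to line. We take $N$ large and write $a$ for a row of $M$. We use the following standard facts, all found in [22].

- With probability $1-e^{-\Omega(N)}$, $\|M\|\le C\sqrt N$.
- For a unit vector $x$, the variable $a^Tx$ is subgaussian with a constant depending only on $R$. In particular, its fourth moment is at most $C$.
- A ball of radius $r$ in $\mathbb R^D$ has a $\tau$-net of size at most $(3r/\tau)^D$ when $\tau\le r$.
- An $N$-element set has at most $(e/\varepsilon)^{\varepsilon N}$ subsets of size at most $\varepsilon N$.

All events below are intersected with the event $\|M\|\le C\sqrt N$. On this event, there is $C_1\ge1$, depending only on $K$ and $R$, such that

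$$
\|z(x,\mu)\|=1\quad\Longrightarrow\quad \|x\|\le1\ \text{ and }\ 1/C_1\le\|(x,\mu)\|\le C_1. \tag{4}
$$

Indeed, $|\mu|\sqrt{m/N}\le1+C\|x\|$ and $1\le(1+C)\|x\|+|\mu|$. By homogeneity, it suffices to consider unit vectors $z$.

*Item (i).* Fix $(x,\mu)$ of norm $\nu\ge1/(2C_1)$. The variable $a^Tx+\mu$ has second moment $\nu^2$ and fourth moment at most $C\nu^4$. By the Paley–Zygmund inequality, its absolute value is at least $\nu/2$ with probability at least $\lambda$. The Chernoff bound then gives

$$
\Pr\big(\|Mx+\mu\mathbf 1\|_1<\lambda N\big)\le e^{-\lambda N}. \tag{5}
$$

Consider the pairs $(x,\mu)$ of norm at most $C_1$ in which $x$ has at most $\kappa N$ nonzero entries. They have a $\sqrt\kappa$-net of size at most $(e/\kappa)^{\kappa N}(3C_1/\sqrt\kappa)^{\kappa N+1}$, which is at most $e^{\lambda N/2}$ for small $\kappa$. By (5), we may assume that $\|Mx+\mu\mathbf 1\|_1\ge\lambda N$ at every net point of norm at least $1/(2C_1)$.

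Suppose that $z=z(x,\mu)$ is a unit vector with $\|z\|_1<\kappa\sqrt N$. At most $\kappa N$ entries of $x$ exceed $1/\sqrt N$ in absolute value, and the squares of the others sum to at most $\kappa$. So $(x,\mu)$ is within $2\sqrt\kappa$ of a net point. By (4), that point has norm at least $1/(2C_1)$ if $\kappa$ is small. Therefore

$$
\kappa N>\sqrt N\|z\|_1\ge\|Mx+\mu\mathbf 1\|_1\ge\lambda N-C\sqrt\kappa\,N,
$$

which is false for small $\kappa$.

*Item (ii).* Let $v=\mathbf 1+M^T\mathbf 1/\sqrt N\in\mathbb R^n$, so that $\mathbf 1^Tz(x,0)=v^Tx$ and $\|v\|\le C\sqrt N$. The entries of $v$ are independent and satisfy $\mathbb E\exp(\lambda v_j^2)\le2$. For a set $J$ of at most $\varepsilon N$ indices, Markov's inequality gives

$$
\Pr\big(\|v_J\|>\theta\sqrt N/2\big)\le2^{\varepsilon N}e^{-\lambda\theta^2N/4}.
$$

For small $\varepsilon$, a union bound shows that, with probability $1-e^{-\Omega(N)}$,

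$$
\|v_J\|\le\theta\sqrt N/2\quad\text{whenever }|J|\le\varepsilon N. \tag{6}
$$

Since $\|x\|\le\|z(x,0)\|$, item (ii) follows.

The last two items rest on the following claim.

*Claim.* Let $H\ge1$, and let $\eta$ be small enough in terms of $K,R,H,\delta$. Let $\mathcal X$ be a deterministic subset of the unit ball of $\mathbb R^n$ such that

$$
\Pr(|a^Tx+\mu|\le\tau)\le H\tau\qquad\text{for all }x\in\mathcal X,\ \mu\in\mathbb R,\ \tau\ge\eta. \tag{7}
$$

Then, with probability $1-e^{-\Omega(N)}$, every unit vector $z(x,\mu)$ with $x\in\mathcal X$ has at least $m-\delta N$ coordinates that are $\eta$-large.

To prove the claim, suppose that some such vector has fewer. Let $J\subseteq\{1,\dots,n\}$ and $I\subseteq\{1,\dots,m\}$ index the coordinates that are not large in its first and second parts. Then

$$
|I|+|J|>n+\delta N,\qquad\|x_J\|\le\eta,\qquad\|(Mx+\mu\mathbf 1)_I\|\le\eta\sqrt N .
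$$

Fix $I$ and $J$, and put $D=n-|J|+1$, so that $|I|-D>\delta N-1$. The set

$$
\{(x,\mu):x\in\mathcal X,\ \|(x,\mu)\|\le C_1,\ \|x_J\|\le\eta\}
$$

lies within distance $\eta$ of a $D$-dimensional ball of radius $C_1$. It therefore has a $4\eta$-net, made of its own points, of size at most $(3C_1/\eta)^D$. Some point $(x',\mu')$ of this net must satisfy

$$
\|(Mx'+\mu'\mathbf 1)_I\|^2\le C\eta^2N. \tag{8}
$$

For a fixed net point, put $Y=a^Tx'+\mu'$. By (7),

$$
\mathbb E\,e^{-Y^2/\eta^2}=\int_0^\infty2ue^{-u^2}\Pr(|Y|\le u\eta)\,du\le H\eta\int_0^\infty2ue^{-u^2}\max\{u,1\}\,du\le2H\eta .
$$

The rows of $M$ are independent, so by Markov's inequality (8) has probability at most $e^{CN}(2H\eta)^{|I|}$. Summing over the net and over the at most $2^N$ pairs $(I,J)$ gives at most $(CH)^N\eta^{\delta N-1}$. This is at most $e^{-N}$ for small $\eta$ and large $N$, which proves the claim.

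*Item (iii).* Let $z(x,0)$ be a $\theta$-tilted unit vector. Let $x^\flat$ be obtained from $x$ by setting to zero the entries larger than $1/\sqrt{\varepsilon N}$ in absolute value. There are at most $\varepsilon N$ such entries, so (6) gives $v^Tx^\flat>\theta\sqrt N/2$. Hence $\|x^\flat\|\ge\zeta$, where $\zeta=\theta/(2C)$.

Let $\mathcal X=\{x:\|x\|\le1,\ \|x^\flat\|\ge\zeta\}$. For $x\in\mathcal X$, condition on the entries of $a$ outside the support of $x^\flat$, and apply the Berry–Esseen theorem to $a^Tx^\flat$. This gives

$$
\Pr(|a^Tx+\mu|\le\tau)\le\frac C\zeta\Big(\tau+\frac1{\sqrt{\varepsilon N}}\Big).
$$

So (7) holds with $H=2C/\zeta$, for every fixed $\eta$ and all large $N$. The claim gives (iii).

*Item (iv).* Let $\zeta'\le1/(2C_1)$ be a small positive constant, and let $z(x,\mu)$ be a unit vector.

Suppose first that $\|x\|<\zeta'$. Then $|\mu|\ge1/(2C_1)$ by (4). At most $C\zeta'^2N$ entries of $Mx$ exceed $1/(4C_1)$ in absolute value, and we choose $\zeta'$ so that this number is at most $\delta N$. The remaining rows give $\eta$-large coordinates as soon as $\eta\le1/(4C_1)$.

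It remains to verify (7) for $\mathcal X=\{x:\zeta'\le\|x\|\le1\}$. Let $\omega$ be independent of $a$, with independent entries uniform on $[-1/(2\sigma),1/(2\sigma)]$. The entries of $a+\omega$ are uniform on an interval and have variance at least 1. Hence $(a+\omega)^Tx$ has a log-concave density and variance at least $\zeta'^2$.

A log-concave density on $\mathbb R$ with variance 1 is bounded by 1 [15, Lemma 5.5]. So the density of $(a+\omega)^Tx$ is bounded by $1/\zeta'$. Also, $\omega^Tx$ has variance at most $1/(4q^2)$. For $\tau\ge1/q$, Chebyshev's inequality gives $\Pr(|\omega^Tx|\le\tau)\ge3/4$, and therefore

$$
\tfrac34\Pr(|a^Tx+\mu|\le\tau)\le\Pr\big(|(a+\omega)^Tx+\mu|\le2\tau\big)\le4\tau/\zeta'.
$$

Thus (7) holds with $H=6/\zeta'$ whenever $q\ge1/\eta$. We take $\eta\le 1/(4C_1)$ small enough for both applications of the claim, and set $q_0=\lceil1/\eta\rceil$. $\square$

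### 3.3 The pivot sequences

We return to $N=m+n+3$. The coordinates of $\mathbb R^N$ are now indexed by the variables $x_0,\dots,x_n,y_0,\dots,y_m$ and one extra symbol $*$. Let $\sigma^2$ be the variance of the entries of $(A,c)$, and put

$$
M=-A/\sigma,\qquad M'=(c\ \ A^T)/\sigma .
$$

These matrices have sizes $m\times n$ and $n\times(m+1)$, and both satisfy the assumptions of Section 3.2. For $(LO_1^*)$ we use the subspaces $L_1(M)$ and $L_1(M')$. For $(LO_2^*)$ we use $L_2(M)$ and $L_2(M')$.

While the simplex method is at the origin of $(LO_1^*)$, the variable $y_{m+1}=1$ is basic and the multiplier of its equation is zero. This variable is not a candidate to leave if any other basic variable decreases. We therefore omit it and its equation. In both instances, $B$ denotes the current basis of the remaining homogeneous equations, and all variables in $B$ have value zero.

**The primal vector.** Let $j$ be the entering variable, and let $(x_0,x,y_0,y)$ denote the pivot direction. This is the solution of the homogeneous equations that equals 1 at $j$ and is supported on $B\cup\{j\}$. We have $y/\sigma=Mx+\mu\mathbf 1$, where $\mu=qx_0/\sigma$ for $(LO_1^*)$ and $\mu=0$ for $(LO_2^*)$.

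The *primal vector* is $z(x,\mu)$, formed with $M$. Its first two parts are placed on the coordinates $x_1,\dots,x_n$ and $y_1,\dots,y_m$. It is nonzero and supported on $B\cup\{j\}$, and each of its negative coordinates is a candidate to leave.

Any vector of the subspace that is supported on $B\cup\{j\}$ comes in the same way from a solution supported on $B\cup\{j,x_0,y_0\}$. Such a solution is determined by at most three nonbasic values. So these vectors form a space of dimension at most 3.

**The dual vector.** Let $p\in\mathbb R^m$ and $p_0$ be the simplex multipliers of the equations containing $y$ and $y_0$, with $p_0=0$ for $(LO_2^*)$. For $i,l\ge1$, the reduced cost of $y_i$ is $-p_i$, and that of $x_l$ is $c_l-(A^Tp)_l-p_0$. Put $\hat p=(-1,p)$ and $\mu=p_0/\sigma$, so that

$$
M'\hat p+\mu\mathbf 1=(A^Tp+p_0\mathbf 1-c)/\sigma .
$$

The *dual vector* is $z(\hat p,\mu)$, formed with $M'$. Its first two parts are placed on the coordinates $*,y_1,\dots,y_m$ and $x_1,\dots,x_n$. It is nonzero and supported on the set $\bar B$ consisting of $*$ and the nonbasic variables. Each of its negative coordinates other than $*$ is a candidate to enter.

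Consider a vector of the subspace that is supported on $\bar B$ and vanishes at $*$. It comes from a linear combination of the equations whose coefficients vanish on $B\setminus\{x_0,y_0\}$. A combination is determined by its coefficients on $B$, so such vectors form a space of dimension at most 2. Hence the vectors of the subspace supported on $\bar B$ form a space of dimension at most 3.

**Many ties when $m/n$ is large.** Let $a$ be a row of $A/\sigma$ and let $x$ be a unit vector. The variable $Y=a^Tx$ has mean 0, variance 1, and a fourth moment bounded in terms of $R$. By Hölder's inequality,

$$
(\mathbb EY^4)^{-1/2}\le\mathbb E|Y|=2\,\mathbb E\max\{Y,0\}\le2\sqrt{\Pr(Y>0)} .
$$

So $\Pr(Y>0)\ge3\lambda_0$ for some $\lambda_0>0$ depending only on $R$.

Open half-spaces through the origin of $\mathbb R^n$ have VC dimension $n$. Consequently, the largest difference between the probability of such a half-space and the fraction of rows lying in it has expectation $O(\sqrt{n/m})$ [22, Theorem 8.3.23]. This is at most $\lambda_0$ if $m\ge K_0n$, where $K_0$ depends only on $R$. In that case, the bounded differences inequality shows that, with probability $1-e^{-\Omega(N)}$,

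$$
Ax\text{ has at least }\lambda_0m\text{ positive entries for every }x\ne\mathbf 0. \tag{9}
$$

**The constants.** Take $\kappa$ from Proposition 3.2, and set

$$
\theta=\frac\kappa2,\qquad\alpha=\min\Big\{\frac{\kappa^2}{32},\frac{\lambda_0}K\Big\},\qquad\Lambda=\Big\lceil\frac s\alpha\Big\rceil,\qquad\delta=\frac1{6\Lambda}.
$$

Apply Proposition 3.2 to $M$ and $M'$, with parameters $\theta$ and $\delta/2$, to obtain $\varepsilon$, $\eta$, and $q_0$. For entries in $\{-q,\dots,q\}$ we have $R=3$, so $K_0$ is absolute and $q_0$ depends only on $K$ and $s$. Then take $\beta$ and $T_0$ from Proposition 3.1, with parameters $\Lambda,\delta,\rho/2,\theta,\eta$.

From now on, $(A,c)$ is a fixed pair for which the conclusions of Proposition 3.2 hold for both matrices, and for which (9) holds if $m\ge K_0n$. This excludes a set of probability $e^{-\Omega(N)}$ that does not depend on the pivoting rule.

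**Narrow choices.** Call an entering choice *narrow* if fewer than $\alpha N$ variables have positive reduced cost. Call a leaving choice *narrow* if fewer than $\alpha N$ variables of $B$ decrease along the pivot direction. Optimality, detection of unboundedness, and a nondegenerate pivot each require a narrow choice. We stop the run just before its first narrow choice, so that every pivot made is degenerate.

Let $z$ be a primal or dual vector that is not $\theta$-tilted. By Proposition 3.2(i),

$$
\sum_{i:\,z_i<0}|z_i|=\frac{\|z\|_1-\mathbf 1^Tz}2\ge\frac\kappa4\sqrt N\,\|z\| .
$$

By the Cauchy–Schwarz inequality, $z$ has at least $\kappa^2N/16\ge\alpha N+1$ negative coordinates. Hence a narrow entering choice requires a $\theta$-tilted dual vector, and a narrow leaving choice requires a $\theta$-tilted primal vector.

**Two exchange processes.** Let $B_t$, $j_t$, and $i_t$ be the basis, the entering variable, and the leaving variable at iteration $t=0,1,\dots$. The stopped run defines two exchange processes.

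| process | $S_t$ | $d_t$ | $f_t$ | size $k$ |
|---|---|---|---|---|
| primal | $B_t\cup\{j_t\}$ | $i_t$ | $j_{t+1}$ | at most $m+2$ |
| dual | $\bar B_t$ | $j_t$ | $i_t$ | at most $n+2$ |

We check the conditions of Proposition 3.1 for an $s$-spread rule.

- Condition (a) follows from Proposition 3.2(iv) for $(LO_1^*)$ with $q\ge q_0$, and from Proposition 3.2(iii) for $(LO_2^*)$. Here we use $\delta N/2\ge2$.
- Condition (b) was verified above.
- A choice that is not narrow selects any given variable with probability at most $s/(\alpha N)\le\Lambda/N$. This is condition (c).
- Such a choice avoids a set of at most $3\delta N$ indices with probability at least $1-3\delta\Lambda=1/2\ge\rho/2$. This is condition (d).

Applying Proposition 3.1 to both processes, we obtain

$$
\Pr(\text{the run is stopped at iteration }t)\le2e^{-\beta\min\{t,N\}}\qquad\text{for all }t\ge T_0. \tag{10}
$$

**The first iterations.** The run starts from the slack basis. So at iteration $t$, the part $x$ of the primal vector and the part $\hat p$ of the dual vector each have at most $t+1$ nonzero entries. By Proposition 3.2(ii),

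$$
\text{if }t+1\le\varepsilon N,\text{ a primal or dual vector with }\mu=0\text{ at iteration }t\text{ is not }\theta\text{-tilted.} \tag{11}
$$

**Item (i).** On $(LO_1^*)$, both vectors have $\mu=0$ until $x_0$ is selected to enter or $y_0$ is selected to leave. Let $t_1=\lceil(\log N)/\beta\rceil$, so that $T_0\le t_1\le\varepsilon N$ for large $N$. By (11), the run can be stopped at an iteration $t<t_1$ only after one of these two selections has been made. This has probability at most $2t_1\Lambda/N$.

By (10), for $\gamma\le\beta/2$, the probability that the run is stopped at some iteration $t\le e^{\gamma N}$ is at most

$$
\frac{2t_1\Lambda}N+\sum_{t\ge t_1}2e^{-\beta t}+2e^{\gamma N}e^{-\beta N}=O\Big(\frac{\log N}N\Big).
$$

**Item (ii).** On $(LO_2^*)$, both vectors always have $\mu=0$. By (11), the run is not stopped at any iteration $t\le\varepsilon N-1$. By (10), for $\gamma\le\beta\varepsilon/3$ and large $N$, the probability that it is stopped at some iteration $t\le e^{\gamma N}$ is at most

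$$
2e^{\gamma N}e^{-\beta(\varepsilon N-1)}\le e^{-\gamma N}.
$$

**Item (iii).** By (9), the origin is the only feasible point of $(LO_2)$. Every pivot direction has $x\ne\mathbf 0$ and $y=-Ax$. So (9) also shows that every leaving choice has at least $\lambda_0m\ge\alpha N$ candidates. No leaving choice is narrow, and only the dual process is needed.

The insertions of the dual process are the leaving choices. These are $s$-spread, so (c) holds as before. Its deletions are the entering choices. A $\rho$-noisy choice among at least $\alpha N$ candidates avoids a set of at most $3\delta N$ indices with probability at least $\rho(1-3\delta/\alpha)\ge\rho/2$, so (d) holds. Conditions (a) and (b), and statement (11), do not depend on the rule. Thus (10) remains valid, and the computation for item (ii) applies unchanged.

Finally, we decrease $\gamma$ if necessary so that the excluded set of pairs $(A,c)$ has probability at most $e^{-\gamma N}$. The uniform distribution on $\{-q,\dots,q\}$ was needed only for item (i), so items (ii) and (iii) hold for the subgaussian distributions in the statement. This completes the proof of Theorem 2.1. $\square$
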